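# Occupancy Shifts Do Not Add Up: Optimal Stage Certificates for Sequential Agent Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of language models can be trained one agent at a time, each inside its own KL trust region. Existing guarantees charge every agent for the shift it causes in the state distribution and then add the charges. Take $n$ agents, per-state radius $\delta$, horizon $H=1/(1-\gamma)$ and advantages bounded by one. The main theorem of Sequential Agent Tuning (SAT) charges order $nH^2\sqrt\delta$, and summing the best possible single-agent bound charges $nH^{3/2}\delta$. We show that the errors of different agents are nearly orthogonal, and we determine the worst-case stage penalty up to an absolute constant. For $\gamma\ge1/2$ and $H\delta\le1/2$ it is

$$\Theta\big(\sqrt n\,H^{3/2}\delta+nH^2\delta^{3/2}\big).$$

The upper bound uses only SAT's trust regions and holds for every update order. A uniformly random order removes the second term when likelihood ratios are capped. We also replace the sums in SAT's curvature and sampling terms by Euclidean norms.

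## 1 Introduction

Sequential training is a natural way to fine-tune a team of language models. One agent changes while the others stay fixed, and the next agent is evaluated against the team that results. Xie, Xu, Fan and Liu [1] analyze this scheme under the name Sequential Agent Tuning. Their main theorem bounds the improvement of a stage from below by a gain minus three penalties, for occupancy shift, estimator bias and sampling error.

Their proof bounds each step separately and adds the results, so the penalty is linear in the team size. The improvement to be certified, however, is at most of order $H\sqrt{n\delta}$. For large teams any such certificate becomes negative, however sharp its single-step bound. This raises a question: *can all the agents incur their worst-case error in the same stage?*

For small radii they cannot. The error of a step is the correlation of the return with a function of one agent's action noise. All agents share the return, and their noises are orthogonal, so a Bessel inequality limits the total. This argument applies until the team has moved a constant distance in trajectory KL, and it must then be restarted. We show that the cost of restarting is unavoidable. Our contributions are:

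- A stage certificate with a subadditive occupancy-shift penalty, valid for arbitrary radii, orders and agent replacements (Secs. 4.1–4.3).
- A matching lower bound, and a regime in which every certificate that sums single-agent penalties is negative while ours can capture almost all of the improvement (Sec. 4.4).
- Subadditive curvature and sampling terms (Sec. 4.5), and a pure $\sqrt n$ penalty under a random order (Sec. 5).

## 2 Related Work

**Monotonic improvement and trust regions.** Surrogate bounds go back to Kakade and Langford [3] and TRPO [4], whose penalty has order $H^2\delta$. Versions with averaged divergences appear in [5, 6, 8]. Li et al. [7] reduce the horizon exponent to $3/2$ by applying Pinsker's inequality to the law of the whole context. Our Lemma 4.5 is their argument in discounted form. These results each concern a single policy change.

**Agent-by-agent updates.** Bertsekas [11] studies policy iteration one agent at a time. HATRPO [9] and A2PO [10] give trust-region guarantees for surrogates built on stage-start rollouts. The closest works are SAT [1] and its successor TeamTR [2], which evaluate each step under the intermediate team, as we do. TeamTR constrains an averaged KL, whereas we keep SAT's per-state constraint. The penalties in [1, 2, 9, 10] all grow at least linearly in $n$. For $H\delta\le1/4$, in units of the largest advantage and up to constants:

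| Analysis | Stage penalty |
|---|---|
| SAT [1], TeamTR [2] | $nH^2\sqrt\delta$ |
| TRPO [4] summed over steps, HATRPO [9] | $nH^2\delta$ |
| Argument of [7] summed over steps | $nH^{3/2}\delta$ |
| **This paper, any order (optimal)** | $\sqrt nH^{3/2}\delta+nH^2\delta^{3/2}$ |
| **This paper, random order and capped ratios** | $\sqrt nH^{3/2}\delta$ |

**Expansions of the return.** Tang, Valko and Munos [12] expand the return in centered likelihood ratios, and Liu and Xiong [13] use such expansions for multi-agent orchestration. We combine this expansion with an adapted version of Hoeffding's orthogonal decomposition [14]. Measuring two laws against their midpoint is a device of Le Cam [15]. The complex products in our lower bound are familiar from martingale central limit theory [16]. Random agent orders are used in [9] to obtain convergence to equilibrium, and a gap between cyclic and randomized coordinate descent is known for quadratics [17].

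## 3 Preliminaries

**Environment and policies.** We use a discounted MDP with countable state and action sets, rewards $|r|\le R_{\max}$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, advantage $A^\pi$ and normalized discounted occupancy $d^\pi$.

Given the state, the $n$ agents act independently. During a stage, agent $j$ moves exactly once, from $p_j$ to $q_j$. An agent that is inactive at a state plays the same no-op under both. Except in Sec. 5, we number the agents in the order in which they are actually updated:

$$\hat\pi^i=\prod_{j\le i}q_j\prod_{j>i}p_j,\qquad \pi_{\rm cur}=\hat\pi^0,\qquad\bar\pi=\hat\pi^n .$$

The constant $A_{\max}$ bounds $|A^{\hat\pi^i}(s,a)|$ for all $s,a$ and $i<n$.

**Per-state trust regions.** As in [1], we assume throughout that

$$D_{\rm KL}\big(q_j(\cdot|s)\,\|\,p_j(\cdot|s)\big)\le\delta_j\qquad\text{for all }s .$$

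**Surrogates and their estimates.** For a signed kernel $e$ of agent $i$ with $\sum_{a_i}e(a_i|s)=0$, define

$$f_i[e](s)=\sum_a e(a_i|s)\prod_{j<i}q_j(a_j|s)\prod_{j>i}p_j(a_j|s)\,A^{\hat\pi^{i-1}}(s,a),\qquad L_i[e]=H\,\mathbb E_{d^{\hat\pi^{i-1}}}f_i[e].$$

The exact surrogate and the *occupancy-shift error* of step $i$ are

$$L_i=L_i[q_i-p_i]=H\,\mathbb E_{s\sim d^{\hat\pi^{i-1}},\,a\sim\hat\pi^i}A^{\hat\pi^{i-1}}(s,a),\qquad R_i=J(\hat\pi^i)-J(\hat\pi^{i-1})-L_i .$$

SAT's surrogate $L_i^{\rm seq}$ uses an estimated advantage, and $\widehat L_i$ is its empirical version. We make the two estimation hypotheses explicit.

- **(E1)** $|L_i^{\rm seq}-L_i|\le H\zeta_i$.
- **(E2)** Given the past, including the choice of $q_i$ and of the estimator, $\widehat L_i$ averages $N_i$ independent variables with mean $L_i^{\rm seq}$. Each lies in an interval of length $B$. The budgets are fixed in advance.

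The concentration bound of [1, Theorem 4.9] corresponds to $B=HA_{\max}$.

**Two standard tools.** The first is the performance difference lemma [3]:

$$J(\pi')-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi'}A^\pi(s_t,a_t).\tag{1}$$

Suppose $p_i+\varepsilon e$ is a policy for small $\varepsilon>0$, and let $\pi_\varepsilon$ be $\hat\pi^{i-1}$ with this policy for agent $i$. By (1), $J(\pi_\varepsilon)-J(\hat\pi^{i-1})=\varepsilon H\,\mathbb E_{d^{\pi_\varepsilon}}f_i[e]$. Since $d^{\pi_\varepsilon}\to d^{\hat\pi^{i-1}}$ in $\ell_1$,

$$L_i[e]=\tfrac{d}{d\varepsilon}J(\pi_\varepsilon)\big|_{\varepsilon=0+}.\tag{2}$$

The expectation of a bounded function of $(s_t,a_t)$ has $\varepsilon$-derivative $O(t+1)$, uniformly in $\varepsilon$. Series such as (1) may therefore be differentiated term by term.

The second tool is the inequality $\rho\log\rho-\rho+1\ge\frac{3(\rho-1)^2}{2(\rho+2)}$ for $\rho\ge0$ [18, proof of Lemma 2.5]. It gives

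$$\frac12\sum_a\frac{(q-p)^2}{q+p}\le\frac23D_{\rm KL}(q\|p),\qquad\text{and}\qquad\sum_a\frac{(q-p)^2}{p}\le\frac83D_{\rm KL}(q\|p)\ \text{ if }q\le2p .\tag{3}$$

## 4 Theoretical Framework

We state the certificate first. We then bound the errors on a short run of consecutive steps, assemble the runs, and show that the result is optimal.

### 4.1 Main Theoretical Guarantee

Define

$$u_i=\min\{2,H\delta_i\},\qquad b_i=2\gamma A_{\max}H\sqrt{\delta_iu_i},\qquad M=1+8\sum_iu_i,$$

$$\Psi=\min\big\{\|b\|_1,\ 3\sqrt M\,\|b\|_2\big\}.$$

**Theorem 4.1 (One stage, any order, any replacement).** Assume (E1) and (E2). The order and the targets may depend on the data. With probability at least $1-\eta$,

$$J(\bar\pi)-J(\pi_{\rm cur})\ \ge\ \underbrace{\sum_i\widehat L_i}_{\text{gain}}-\underbrace{\Psi}_{\text{occupancy shift}}-\underbrace{H\sum_i\zeta_i}_{\text{bias}}-\underbrace{B\sqrt{\frac{\log(1/\eta)}2\sum_i\frac1{N_i}}}_{\text{sampling}} .$$

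With $L_i^{\rm seq}$ in place of $\widehat L_i$, the inequality holds surely and without the last term. For equal radii $\delta$ and $u=\min\{2,H\delta\}$,

$$\Psi\le\gamma A_{\max}H\sqrt\delta\,\big(6\sqrt{nu}+17nu\big)\le\gamma A_{\max}\big(6\sqrt nH^{3/2}\delta+17nH^2\delta^{3/2}\big).\tag{4}$$

**Remark (Interpretation).** Here $b_i$ bounds the error of one step, and $M$ bounds the number of runs into which we divide the stage.

The certificate of [1] has gain $\sum_i(\kappa_i^{\rm reg}\sqrt{\delta_i}-a_i^{\rm reg}\delta_i)$, which presupposes that the steps attain these surrogate values. For such steps Theorem 4.1 has the same gain and the same bias term. The other two terms improve:

- The occupancy penalty in [1] is $\sqrt2\gamma A_{\max}H^2\sum_i\sqrt{\delta_i}$. It is at least $\|b\|_1\ge\Psi$ whenever $\gamma\ge1/2$ or all $\delta_i\le1/2$. In (4), the term linear in $n$ is only $O(\delta)$ times that penalty.
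- For equal budgets, the sampling term is smaller by a factor of at least $\sqrt n$.

### 4.2 Occupancy Shift: Expansion and Control on Short Runs

Each agent's actions affect the states seen by the others, so products of centered likelihood ratios need not be orthogonal. They still satisfy the upper bound that orthogonality would give.

**Lemma 4.2 (Adapted Bessel inequality).** Let $Y_1,\dots,Y_K$ be bounded random vectors adapted to a filtration $(\mathcal G_k)$. Suppose $\mathbb E[Y_kY_k^\top|\mathcal G_{k-1}]\preceq C_k$ for deterministic matrices $C_k$. Then $U_K=Y_1\otimes\dots\otimes Y_K$ satisfies $\mathbb E[U_KU_K^\top]\preceq C_1\otimes\dots\otimes C_K$.

*Proof.* Tensoring with a positive semidefinite matrix preserves the order $\preceq$. Hence

$$\mathbb E[U_kU_k^\top]=\mathbb E\big[U_{k-1}U_{k-1}^\top\otimes\mathbb E[Y_kY_k^\top|\mathcal G_{k-1}]\big]\preceq\mathbb E[U_{k-1}U_{k-1}^\top]\otimes C_k,$$

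and induction finishes the proof. ∎

**The midpoint team.** A *short run* is a set $I$ of consecutive steps with $H\sum_{j\in I}\delta_j\le1/4$. Fix one. A KL bound does not control the second moment of $q_j/p_j$, so we expand around the midpoint. For $j\in I$, put

$$\bar p_j=\frac{p_j+q_j}2,\qquad\xi_j=\frac{q_j-p_j}{q_j+p_j},\qquad\lambda_j=\frac23\delta_j,$$

with $0/0=0$. Then $|\xi_j|\le1$. Under $\bar p_j(\cdot|s)$, the variable $\xi_j$ has mean zero and, by (3), second moment at most $\lambda_j$.

Let $\tau=H\sum_{j\in I}\lambda_j\le1/6$ and $\Lambda=\prod_{j\in I}(1+\lambda_j)$. From $1/\Lambda\ge1-\tau/H\ge\gamma$ we obtain

$$1-\gamma\Lambda\ge\frac{\Lambda(1-\tau)}H,\qquad\gamma^2H(\Lambda-1)\le\tau.\tag{5}$$

For $x\in[-1,1]^I$, let $\pi_x$ be the team in which agent $j\in I$ plays $\bar p_j(1+x_j\xi_j)$, earlier agents play $q_j$, and later agents play $p_j$. Each intermediate team $\hat\pi^i$ of the run is $\pi_{x^i}$ for a vertex $x^i$ of this cube. The run starts at $\pi_{-\mathbf1}$.

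In this subsection, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to trajectories of the midpoint team $\pi_{\mathbf 0}$. Let $\mathcal F_t$ be the history through $(s_t,a_t)$. Write $\xi_{j,t}=\xi_j(a_{j,t}|s_t)$ and $A_t=A^{\pi_{-\mathbf1}}(s_t,a_t)$. By (1) and a change of measure,

$$J(\pi_x)-J(\pi_{-\mathbf1})=\sum_t\gamma^t\,\mathbb E[Z_t(x)A_t],\qquad Z_t(x)=\prod_{j\in I}\prod_{v\le t}(1+x_j\xi_{j,v}).\tag{6}$$

Call a pair $(j,t)$ a *site*. For a finite set $W$ of sites, put $\xi_W=\prod_{(j,t)\in W}\xi_{j,t}$ and $\lambda^W=\prod_{(j,t)\in W}\lambda_j$. Order the sites by time and then by agent. Given $s_t$ and everything before site $(j,t)$, the action $a_{j,t}$ has law $\bar p_j(\cdot|s_t)$. Lemma 4.2 with $Y=(1,\xi_{j,t})$ and $C=\mathrm{diag}(1,\lambda_j)$ therefore gives, for any finitely many deterministic coefficients,

$$\Big\|\sum_Wc_W\xi_W\Big\|^2\le\sum_Wc_W^2\lambda^W.\tag{7}$$

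If the coefficients do not depend on $t$, the sums over $W\subseteq I\times\{0,\dots,t\}$ form an $\mathcal F_t$-martingale. This is because the factors at time $t$ are centered and independent given $\mathcal F_{t-1}$ and $s_t$.

**Lemma 4.3 (Correlation with the advantage).** Let $(X_t)$ be an $\mathcal F_t$-martingale with $S=\sum_t\gamma^t\|X_t\|^2<\infty$. Then

$$\sum_t\gamma^t\,\mathbb E[X_tA_t]\le(1+\sqrt\tau)A_{\max}\sqrt S .$$

If $X_0=0$, then $\sqrt S$ may be replaced by $\sqrt{\gamma S}$.

*Proof.* The advantage has mean zero under $\pi_{-\mathbf1}$, whose one-step density is $\prod_j(1-\xi_{j,t})$. This density has conditional mean one and conditional variance at most $\Lambda-1$. Hence $|\mathbb E[A_t|\mathcal F_{t-1}]|\le A_{\max}\sqrt{\Lambda-1}$. With $X_{-1}=0$,

$$\mathbb E[X_tA_t]\le A_{\max}\big(\|X_t-X_{t-1}\|+\sqrt{\Lambda-1}\,\|X_{t-1}\|\big).$$

Martingale increments are orthogonal, so $\sum_t\gamma^t\|X_t-X_{t-1}\|^2=S/H$. Cauchy–Schwarz gives

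$$\sum_t\gamma^t\|X_t-X_{t-1}\|\le\sqrt S,\qquad\sum_t\gamma^t\|X_{t-1}\|=\gamma\sum_t\gamma^t\|X_t\|\le\gamma\sqrt{HS}.$$

Now apply (5). If $X_0=0$, both applications of Cauchy–Schwarz run over $t\ge1$, where the weights sum to $\gamma H$ rather than $H$. ∎

**Lemma 4.4 (Short runs).** On a short run $I$,

$$\sum_{i\in I}|R_i|\le C(\tau)\,\|b_I\|_2\le3\|b_I\|_2,\qquad C(\tau)=\frac{4(1+\sqrt\tau)}{3(1-\tau)^{3/2}}\sqrt{1+\frac{6\tau^2}{(1-\tau)^2}} .$$

*Proof.* For a function $F$ on the cube, define

$$\mathcal D_iF=F(x^i)-F(x^{i-1})-2\,\partial_iF(x^{i-1}).$$

By (2), $R_i$ is $\mathcal D_i$ applied to $x\mapsto J(\pi_x)$. Put $X_t=\sum_{i\in I}\operatorname{sign}(R_i)\,\mathcal D_iZ_t$. Then (6) gives

$$\sum_{i\in I}|R_i|=\sum_t\gamma^t\,\mathbb E[X_tA_t].\tag{8}$$

*Coefficients.* Let $k_j$ be the number of sites of agent $j$ in $W$, so that $Z_t(x)=\sum_W\xi_W\prod_jx_j^{k_j}$. The vertices $x^{i-1}$ and $x^i$ differ only in coordinate $i$, which goes from $-1$ to $1$. Therefore

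$$\Big|\mathcal D_i\prod_jx_j^{k_j}\Big|=\big|1-(-1)^{k_i}-2k_i(-1)^{k_i-1}\big|=4\lfloor k_i/2\rfloor .$$

Thus $X_t=\sum_Wc_W\xi_W$, where $c_W$ does not depend on $t$ and $|c_W|\le4\sum_j\lfloor k_j/2\rfloor$. In particular $X$ is a martingale and $X_0=0$. Only monomials in which some agent appears twice survive. Since $\lfloor k/2\rfloor\le\lfloor k/2\rfloor^2\le\binom k2$,

$$c_W^2\le16\Big[\sum_j\binom{k_j}2+\sum_{j\ne l}\binom{k_j}2\binom{k_l}2\Big].$$

*Second moments.* The weights $\lambda^W/\Lambda^{t+1}$ form a probability law on subsets of $I\times\{0,\dots,t\}$. Under it the $k_j$ are independent binomials with $t+1$ trials and success probabilities $\lambda_j/(1+\lambda_j)$. So $\binom{k_j}2$ has mean at most $\binom{t+1}2\lambda_j^2$. With $\ell^2=\sum_{j\in I}\lambda_j^2$, inequality (7) gives

$$\|X_t\|^2\le16\Lambda^{t+1}\Big[\binom{t+1}2\ell^2+\binom{t+1}2^2\ell^4\Big].$$

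*Summation.* For $z=\gamma\Lambda<1$,

$$\sum_t\binom{t+1}2z^t=\frac z{(1-z)^3},\qquad\sum_t\binom{t+1}2^2z^t=\frac{z(1+4z+z^2)}{(1-z)^5}\le\frac{6z}{(1-z)^5}.$$

Using (5), $\Lambda\ge1$ and $H\ell\le\tau$, we get

$$S\le\frac{16\gamma H^3\ell^2}{(1-\tau)^3}\Big(1+\frac{6\tau^2}{(1-\tau)^2}\Big).$$

On a short run, $\|b_I\|_2=3\gamma A_{\max}H^{3/2}\ell$. Lemma 4.3 applied to (8) now proves the first inequality. The function $C$ is increasing, and $C(1/6)<2.75$. ∎

### 4.3 Monotonic Improvement Guarantees

**Lemma 4.5 (Single step, after [7]).** For every step, $|R_i|\le b_i$.

*Proof.* Let $f=f_i[q_i-p_i]$. Pinsker's inequality gives $|f|\le A_{\max}\sqrt{2\delta_i}$. By (1),

$$R_i=\sum_{t\ge1}\gamma^t\big(\mathbb E_{\hat\pi^i}f(s_t)-\mathbb E_{\hat\pi^{i-1}}f(s_t)\big).$$

By the KL chain rule and Pinsker's inequality, the two laws of $s_t$ are within $\min\{2,\sqrt{2t\delta_i}\}$ in $\ell_1$. Conclude with $\sum_{t\ge1}\gamma^t=\gamma H$ and $\sum_{t\ge1}\gamma^t\sqrt t\le\gamma H^{3/2}$, the latter by Cauchy–Schwarz. ∎

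**Theorem 4.6 (Joint stage).** Every stage satisfies $\sum_i|R_i|\le\Psi$. In particular,

$$\Big|J(\bar\pi)-J(\pi_{\rm cur})-\sum_iL_i\Big|\le\Psi .$$

*Proof.* Lemma 4.5 gives the bound $\|b\|_1$. For the other bound, partition the steps from left to right. If the next step has $H\delta_i>1/4$, make it a singleton. Otherwise take the longest short run that starts there.

Any two consecutive parts have total $\sum u_i>1/4$. So the number $P$ of parts satisfies $(P-1)/2\le4\sum_iu_i$, that is, $P\le M$. By Lemmas 4.4 and 4.5, each part $I$ contributes at most $3\|b_I\|_2$. Cauchy–Schwarz bounds the total by $3\sqrt M\|b\|_2$. ∎

**Structural properties.**

*Order and replacement.* Theorem 4.6 is a deterministic statement about the realized policies. It therefore covers data-dependent orders and targets. A model substituted within the trust region counts as that agent's step.

*Small teams.* As the radii tend to zero, the stage becomes a single short run and $C(\tau)\to4/3$. For equal radii the bound approaches $\frac43\sqrt n\,b_1$, which is below $nb_1$ already for $n=2$.

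*Other reward scales.* Suppose all $H\delta_i\le1/4$, so that every part is a short run. Identity (8) also holds with the reward $r_t$ in place of $A_t$. Its right side is then at most $R_{\max}\sqrt{\gamma HS}$, so

$$\sum_i|R_i|\le6\gamma R_{\max}H^2\sqrt M\,\|\delta\|_2 .$$

Suppose further that $\sum_t|r_t|\le1$ on every trajectory, as with a terminal verifier. Then the right side of (8) is at most $\mathbb E\sup_t\gamma^t|X_t|$. Since $X_0=0$, we have $\sup_t\gamma^{2t}X_t^2\le\frac\gamma H\sum_v\gamma^v\max_{t\le v}X_t^2$. Doob's $L^2$ inequality bounds the expectation of this by $4\gamma S/H$. Hence

$$\sum_i|R_i|\le12\gamma H\sqrt M\,\|\delta\|_2 .$$

### 4.4 Information-Theoretic Envelopes

Both terms of (4) are necessary. We construct a stage whose surrogates are large although its return never changes.

**Theorem 4.7 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $\gamma\ge1/2$, $0<\delta\le1/4$ and $u=\min\{2,H\delta\}$. Then some finite MDP with two actions per agent has a stage with radii $\delta$, ratios $q_j\le2p_j$ and $A_{\max}=1$, for which

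$$J(\hat\pi^0)=\dots=J(\hat\pi^n),\qquad\sum_iL_i\ge cH\sqrt\delta\,\big(\sqrt{nu}+nu\big).$$

If $nu\le1$, the same instance has this property under every update order.

*Proof.* Write $\mathrm i=\sqrt{-1}$ and put

$$T=\lfloor H\rfloor,\qquad v=\min\{1,T\delta\},\qquad\alpha=\frac{\sqrt v}{T\sqrt\delta},\qquad m=\min\{n,\lfloor1/v\rfloor\}.$$

Since $H\ge2$, we have $T\ge2H/3$ and $\gamma^T\ge1/4$. Also $u/2\le v\le u$, $T\alpha^2\le1$ and $mv\le1$. Form $K=\lfloor n/m\rfloor$ groups of $m$ consecutive agents. Any remaining agents have no effect on the MDP.

*Construction.* Actions are $\pm1$, and policies depend only on the phase.

1. **Selection** ($T$ steps, no reward). Under $p_j$, the agent plays $-1$ with probability $\delta/2$. Under $q_j$, it never does. The environment selects the lowest-numbered group $G$ in which some member played $-1$, or the last group if there is none.
2. **Weighting** ($T$ steps, no reward). Actions have mean $\sqrt\delta$ under $p_j$ and mean $0$ under $q_j$. Each $j\in G$ receives the weight $w_j=\sin(\alpha\sum_ta_{j,t})$, where the sum is over this phase.
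3. **Payment** (all later steps). Actions have mean $0$ under $p_j$ and mean $\sqrt\delta$ under $q_j$. The state stays fixed, and the reward is
$$r=\operatorname{Im}\prod_{j\in G}\Big(1+\frac{\mathrm i\,w_ja_j}{\sqrt m}\Big),\qquad|r|\le\sqrt e .$$

The state records the time up to $2T$, a group index and the running sums, so the MDP is finite. The three KL divergences are $-\log(1-\delta/2)$, $-\frac12\log(1-\delta)$ and at most $\chi^2=\delta$. Each is at most $\delta$, and $q_j\le2p_j$ in every phase.

*Returns.* Given $G$, independence shows that each payment has expectation

$$\operatorname{Im}\prod_{j\in G}\Big(1+\frac{\mathrm i\,\mathbb E[w_j]\,\mathbb E[a_j]}{\sqrt m}\Big).\tag{9}$$

An agent playing $p_j$ has $\mathbb E[a_j]=0$. An agent playing $q_j$ has $\mathbb E[w_j]=0$ by symmetry. So for every intermediate team and every $G$, the value at the start of phase 2 is zero. All returns are zero, and so are all advantages in phase 1.

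*Advantages.* In phase 3, advantages are at most $2\sqrt e$ in absolute value. If $U$ is the set of updated agents, the value in phase 3 is

$$H\operatorname{Im}\prod_{j\in G\cap U}\big(1+\mathrm i\,w_j\sqrt{\delta/m}\big).$$

Its partial derivatives on $[-1,1]^G$ are bounded by $H\sqrt{e\delta/m}$. Changing one joint action in phase 2, with later actions held fixed, moves each $w_j$ by at most $2\alpha$. Advantages in phase 2 are therefore bounded by

$$2\alpha mH\sqrt{e\delta/m}=2\sqrt e\,(H/T)\sqrt{mv}\le3\sqrt e<5 .$$

*Surrogates.* Let agent $i$ play $p_i+\varepsilon(q_i-p_i)$. All factors of (9) with $j\ne i$ still equal one, and $\mathbb E[a_i]=\varepsilon\sqrt\delta$. By (2),

$$L_i=\gamma^{2T}H\sqrt{\delta/m}\;\bar w\,\Pr\nolimits_{\hat\pi^{i-1}}(i\in G),\qquad\bar w=\operatorname{Im}\big(\cos\alpha+\mathrm i\sqrt\delta\sin\alpha\big)^T .$$

The complex power has modulus at least $\cos^T\alpha\ge1-T\alpha^2/2\ge1/2$. Its argument is $T\arctan(\sqrt\delta\tan\alpha)$. On $[0,1]$ we have $y\le\tan y\le\frac\pi2y$ and $\frac\pi4y\le\arctan y\le y$, so the argument lies in $[\frac\pi4\sqrt v,\frac\pi2\sqrt v]$. Since $\sin y\ge2y/\pi$ on $[0,\pi/2]$, we get $\bar w\ge\sqrt v/4$. In particular, every $L_i$ is nonnegative.

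Call an agent *early* if at least $m/2$ members of its group, itself included, have not been updated when its step begins. There are at least $Km/2\ge n/4$ early agents. If $K=1$, the only group is always selected. If $K\ge2$, then $m=\lfloor1/v\rfloor\ge1/(2v)$, so $mT\delta\ge1/2$. At an early agent's step, all lower-numbered groups are updated and never play $-1$ in phase 1. Its group is then selected with probability at least

$$1-(1-\delta/2)^{mT/2}\ge1-e^{-1/8}>1/9 .$$

Using $1/m\ge\max\{1/n,v\}$ and $v\ge u/2$,

$$\sum_iL_i\ge\frac{H\sqrt\delta}{2304}\,n\sqrt{v/m}\ge\frac{H\sqrt\delta}{9216}\big(\sqrt{nu}+nu\big).$$

Dividing the rewards by $5$ gives the claim. If $nu\le1$, then $m=n$ and the instance is symmetric in the agents. ∎

No refinement of the single-agent bound in terms of $A_{\max}$, $\gamma$ and $\delta$ can reproduce Theorem 4.6.

**Corollary 4.8 (Failure of additive certificates).** Let $\psi(\gamma,\delta)$ be any function such that $R_1\ge-A_{\max}\psi(\gamma,\delta)$ for every single-agent update of radius $\delta$. There is an absolute constant $C_0$ such that, if $\gamma\ge1/2$ and $C_0/n\le H\delta\le1/C_0$, then

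$$\sum_iL_i-nA_{\max}\psi(\gamma,\delta)<0$$

for every stage with radii $\delta$ and $A_{\max}>0$. In the same regime, there are stages for which $\sum_iL_i-\Psi$ is a $1-o(1)$ fraction of the true, positive improvement as $n\to\infty$.

*Proof.* Take $C_0\ge2$. Theorem 4.7 with one agent gives $\psi\ge cH^{3/2}\delta$. By (1) and Pinsker's inequality, $J(\bar\pi)-J(\pi_{\rm cur})\le A_{\max}H\sqrt{2n\delta}$. Theorem 4.6 and (4) then give

$$\frac{\sum_iL_i}{nA_{\max}H^{3/2}\delta}\le\sqrt{\frac2{nH\delta}}+\frac6{\sqrt n}+17\sqrt{H\delta}.$$

Since $n\ge C_0^2$, this is below $c$ when $C_0$ is large.

For the second claim, use one state and $r=\operatorname{Im}\prod_j(1+\mathrm i\,a_j/\sqrt n)$. Move the mean of each $a_j\in\{\pm1\}$ from $0$ to $\sqrt\delta$, where $n\delta\le1$. We may take $A_{\max}=2\sqrt e$. All $R_i$ vanish, and the improvement is

$$H\operatorname{Im}\big(1+\mathrm i\sqrt{\delta/n}\big)^n\ge\tfrac12H\sqrt{n\delta}.$$

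By (4), the ratio of $\Psi$ to the improvement is $O(\sqrt{H\delta}+\sqrt nH\delta)$. Take $H=n$ and $\delta=n^{-7/4}$. ∎

### 4.5 Curvature and Finite-Sample Analysis

The gain term of [1] contains another sum, the curvature loss $\sum_ia_i^{\rm reg}\delta_i$. With exact advantages it too is subadditive.

Let $p_i=\pi_{\theta_i}$ and $q_i=\pi_{\theta_i+\Delta_i}$. As in [1, Theorem 4.8], assume $\|\nabla\log\pi_\theta\|\le B_1$ and $\|\nabla^2\log\pi_\theta\|_{\rm op}\le B_2$ between these parameters. Put $L_{\rm blk}=HA_{\max}(B_1^2+B_2)$. Let $g_i$ be the policy gradient of agent $i$ at $\hat\pi^{i-1}$, so that $g_i^\top\Delta=L_i[\Delta^\top\nabla\pi_{\theta_i}]$.

**Theorem 4.9 (Curvature).** If $B_1\|\Delta_i\|\le\log2$ for all $i$, then

$$\Big|J(\bar\pi)-J(\pi_{\rm cur})-\sum_ig_i^\top\Delta_i\Big|\le\Psi+L_{\rm blk}\min\Big\{\tfrac12\sum_i\|\Delta_i\|^2,\ 3\sqrt{M\sum\nolimits_i\|\Delta_i\|^4}\Big\}.$$

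*Proof.* Let $e_i=q_i-p_i-\Delta_i^\top\nabla\pi_{\theta_i}$ and $\omega_i=(B_1^2+B_2)\|\Delta_i\|^2$. Then $L_i=g_i^\top\Delta_i+L_i[e_i]$. Along the segment, $\|\nabla^2\pi_\theta\|_{\rm op}\le(B_1^2+B_2)\pi_\theta$ and $\pi_\theta\le2p_i$. Taylor's formula gives $\sum_a|e_i|\le\omega_i/2$ and $|e_i|\le\omega_ip_i$. Hence $|L_i[e_i]|\le HA_{\max}\omega_i/2$. With Theorem 4.6, this proves the first bound.

For the second bound, the partition in Theorem 4.6 reduces the task to showing that, on a short run,

$$\sum_{i\in I}|L_i[e_i]|\le3HA_{\max}\|\omega_I\|_2 .\tag{10}$$

Use the notation of Sec. 4.2 and put $\phi_i=e_i/\bar p_i$. Under $\bar p_i$, this variable is bounded and centered. Since $|\phi_i|\le\omega_i(1-\xi_i)$, its second moment is at most $\omega_i^2(1+\lambda_i)$. By (1), (2) and a change of measure, the left side of (10) equals $\sum_t\gamma^t\mathbb E[X_tA_t]$ for the martingale

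$$X_t=\sum_{i\in I}\operatorname{sign}(L_i[e_i])\sum_{v\le t}\phi_{i,v}\prod_{\substack{j\in I,\ v'\le t\\(j,v')\ne(i,v)}}\big(1+x_j^{i-1}\xi_{j,v'}\big).$$

A $2\times2$ covariance matrix is at most twice its diagonal. So Lemma 4.2 applies with $Y=(1,\xi_{j,v},\phi_{j,v})$ and $C=\mathrm{diag}\big(1,2\lambda_j,2\omega_j^2(1+\lambda_j)\big)$. Each monomial of $X_t$ contains exactly one factor $\phi$ and has coefficient of modulus at most one. With $\tilde\Lambda=\prod_{j\in I}(1+2\lambda_j)$, it follows that

$$\|X_t\|^2\le2(t+1)\tilde\Lambda^{t+1}\|\omega_I\|_2^2 .$$

As in (5), $1-\gamma\tilde\Lambda\ge\tilde\Lambda(1-2\tau)/H$. Hence $S\le2H^2\|\omega_I\|_2^2/(1-2\tau)^2\le\frac92H^2\|\omega_I\|_2^2$. Lemma 4.3 gives (10), because $1+\sqrt{1/6}<\sqrt2$. ∎

**Natural-gradient steps.** Let $F_i^{\rm reg}\succ0$ be the regularized Fisher matrix, and put

$$\kappa_i=\sqrt{2g_i^\top(F_i^{\rm reg})^{-1}g_i},\qquad a_i^{\rm reg}=\frac{L_{\rm blk}}{\lambda_{\min}(F_i^{\rm reg})},\qquad\Delta_i=\frac{2\sqrt{\bar\delta_i}}{\kappa_i}(F_i^{\rm reg})^{-1}g_i,$$

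with $\Delta_i=0$ if $g_i=0$. Choose $\bar\delta_i$ so that the step respects the trust region and $B_1\|\Delta_i\|\le\log2$. Then $g_i^\top\Delta_i=\kappa_i\sqrt{\bar\delta_i}$ and $L_{\rm blk}\|\Delta_i\|^2\le2a_i^{\rm reg}\bar\delta_i$. Theorem 4.9 yields

$$J(\bar\pi)-J(\pi_{\rm cur})\ge\sum_i\kappa_i\sqrt{\bar\delta_i}-\min\Big\{\sum_ia_i^{\rm reg}\bar\delta_i,\ 6\sqrt{M\sum\nolimits_i(a_i^{\rm reg}\bar\delta_i)^2}\Big\}-\Psi .$$

*Proof of Theorem 4.1.* Theorem 4.6 and (E1) give the statement for $L_i^{\rm seq}$. By (E2) and Hoeffding's lemma, for each $y>0$ the process

$$\exp\sum_{i\le k}\Big(y(\widehat L_i-L_i^{\rm seq})-\frac{y^2B^2}{8N_i}\Big)$$

is a supermartingale in $k$. The total $\sum_i1/N_i$ is deterministic. Markov's inequality with the best $y$ bounds $\sum_i(\widehat L_i-L_i^{\rm seq})$ by the sampling term, with probability at least $1-\eta$. Finally, (4) follows from the definition of $\Psi$, the inequality $\sqrt{1+8nu}\le1+\sqrt{8nu}$ and $6\sqrt8<17$. ∎

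## 5 Algorithm

The instance in Theorem 4.7 uses the update order to find the group that is currently being trained. This suggests drawing the order as the stage proceeds. In this section, indices $j$ are fixed agent labels with fixed radii $\delta_j$, and $R_i$ is still the error of step $i$.

> **Algorithm 1 (One stage in random order).** Start with $U=\{1,\dots,n\}$. While $U$ is nonempty:
> 1. Draw $j$ uniformly from $U$, using fresh randomness.
> 2. By any procedure, choose $q_j$ in the trust region of agent $j$ with $q_j\le2p_j$.
> 3. Install $q_j$ and remove $j$ from $U$.

The ratio cap holds automatically under the step-size condition of Theorem 4.9.

**Theorem 5.1 (Random order).** Suppose $H\delta_j\le1/4$ for all $j$. Then Algorithm 1 satisfies $\mathbb E\sum_i|R_i|\le5\|b\|_2$. With probability at least $1-\eta'$,

$$\sum_i|R_i|\le\big(8\sqrt n+\log(1/\eta')\big)\max_jb_j .$$

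This quantity may replace $\Psi$ in Theorem 4.1, at confidence $1-\eta-\eta'$.

*Proof.* Condition on the past before a draw, and let $\pi$ be the current team. Fix any admissible targets $(q_j)_{j\in U}$, and let $R(j)$ be the error that would result from updating $j$ next.

Work with trajectories of $\pi$. Put $\xi_j=q_j/p_j-1$, $\lambda_j=\frac83\delta_j$ and $A_t=A^\pi(s_t,a_t)$. By (3) and Lemma 4.2, inequality (7) holds for these variables. Since $\mathbb E[A_t|\mathcal F_{t-1}]=0$, identity (1) gives

$$\sum_{j\in U}|R(j)|=\sum_{t\ge1}\gamma^t\,\mathbb E[D_tA_t],\qquad D_t=\sum_{j\in U}\operatorname{sign}(R(j))\,\xi_{j,t}\Big(\prod_{v<t}(1+\xi_{j,v})-1\Big).$$

By (7) and $H\lambda_j\le2/3$,

$$\sum_t\gamma^t\|D_t\|^2\le\sum_{j\in U}\sum_t\gamma^t\lambda_j\big((1+\lambda_j)^t-1\big)=\sum_{j\in U}\frac{\gamma H^2\lambda_j^2}{1-\gamma H\lambda_j}\le3\gamma H^2\sum_{j\in U}\lambda_j^2 .$$

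Cauchy–Schwarz yields $\sum_{j\in U}|R(j)|\le c_1\|b_U\|_2$, where $c_1=4/\sqrt3$.

Now draw each $q_j$ from the conditional law it would have if $j$ were selected, and average. With $k=|U|$, we obtain

$$\mathbb E\big[|R_i|\,\big|\,\text{past}\big]\le c_1\|b_U\|_2/k .$$

The set $U$ is a uniform $k$-subset, so $\mathbb E\|b_U\|_2\le\sqrt{k/n}\,\|b\|_2$. The bound on the expectation follows from $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and $2c_1<5$.

For the tail bound, we may assume $\max_jb_j>0$. Put $y_i=|R_i|/\max_jb_j$, which lies in $[0,1]$ by Lemma 4.5 and has conditional mean at most $c_1/\sqrt k$. Since $e^y\le1+(e-1)y$ on $[0,1]$,

$$\mathbb E\exp\sum_iy_i\le\exp\big(2(e-1)c_1\sqrt n\big)\le e^{8\sqrt n}.$$

Markov's inequality completes the proof. ∎

The instance of Theorem 4.7 obeys the same ratio cap. For equal radii with $\gamma\ge1/2$ and $1/n\le H\delta\le1/4$, randomizing the order therefore improves on the worst-case penalty of every fixed order by a factor $\Omega(\sqrt{nH\delta})$.

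## 6 Conclusion

The occupancy-shift errors of a sequential stage combine in Euclidean norm on short runs, and they add only across runs. This gives a stronger form of SAT's certificate under the same trust regions. For equal radii $\delta\le1/4$ and $\gamma\ge1/2$, its occupancy penalty is optimal up to an absolute constant for every team size.

We have not optimized that constant or proved optimality for unequal radii. The random-order bound is shown to be optimal only when $nH\delta\le1$. The bias term is unchanged from [1]. Our proofs need the trust region to hold at every state, and we leave open whether a similar bound holds under the averaged constraint of [2].
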